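# Combinatorial Extrapolation from Confounded Data: A Reverse Hypercontractivity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A bilinear predictor $\langle f(x),g(y)\rangle$ is trained on strongly dependent pairs $(x,y)$ and tested on pairs whose dependence is arbitrary. Existing guarantees under gradual spectral decay require the training distribution to cover product distributions with bounded density ratio. In high dimension, even mild correlation destroys such coverage.

We show that it is not needed. Suppose $x$ and $y$ are noisy views of a hidden confounder, with a noise parameter $p\in(0,1)$, and the embedding spectra decay as $i^{-(1+\gamma)}$. Then on *every* test distribution with covered marginals,
$$\text{test risk}\ \lesssim\ (\text{training risk})^{\theta},\qquad \theta=\frac{p\gamma}{2\gamma+2-p},$$
with no dependence on any dimension. Jointly Gaussian features with canonical correlations at most $\rho$ have $p=1-\rho$. For these, empirical risk minimization is minimax optimal up to the square root of a logarithm, for all $\rho\in(0,1)$ and $\gamma>0$. The main tool is a reverse hypercontractive inequality for matrix-valued functions whose constant does not depend on the matrix size.

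## 1 Introduction

Simchowitz, Gupta and Zhang [SGZ23] call a distribution shift *combinatorial* when the training data cover two features $x$ and $y$ separately, but miss the combinations that occur at test time. They show that bilinear models can extrapolate under such a shift even when their spectra decay only polynomially. Their theory concerns a $2\times2$ block pattern, in which the training distribution covers three product distributions with bounded density ratio. They leave more general coverage as an open problem.

**Correlated features.** Combinations often go missing because the two features have a common cause. Let $x\in\{\pm1\}^d$ be uniform, and let each $y_i$ independently equal $x_i$ with probability $0.6$. Almost every training pair agrees in about 60% of its coordinates, and almost no independent pair does. So the training data miss nearly all combinations, and the density ratio to the product of the marginals is exponential in $d$. For correlated Gaussians it is infinite.

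Dong and Ma [DM23] proved that *additive* models $f(x)+g(y)$ extrapolate under shifts in correlation. We determine the rate for bilinear models, with arbitrary nonlinear embeddings of possibly infinite rank.

**Our contributions.**

- We bound the nuclear norm of a bilinear error by its training risk and its spectral entropy (Theorem 2). This yields the dimension-free bound with exponent $\theta$ (Theorem 3). The test distribution may even reverse the training correlation.
- These bounds apply to Gaussian features, to arbitrarily dependent Lipschitz images of Gaussians observed in noise, to discrete attributes, and to high-temperature Ising models (Proposition 2.1).
- Empirical risk minimization (ERM) over a class $\mathscr F$ attains the rate $(\log|\mathscr F|/n)^\theta$ for every $\gamma>0$ (Theorem 4). It needs no conditioning assumption and no unlabeled samples from a product distribution.
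- No estimator has a better exponent (Theorem 5). At $\gamma=0$, no dimension-free bound holds at all (Example 1).
- The method extends to finite-rank models with any number of features (Theorem 6).

### 1.1 Reverse hypercontractivity for matrix-valued functions

Write $\eta(t)=t\log t$. For a bounded random positive semidefinite (PSD) matrix $W$, let $\operatorname{Ent}(W)=\mathbb E\operatorname{tr}\eta(W)-\operatorname{tr}\eta(\mathbb EW)$.

**Definition 1.1.** A pair of random variables $(\xi,x)$ satisfies $\mathrm{RH}(p)$ if
$$\mathbb E\operatorname{tr}\Big[(\mathbb EW)\,\log\mathbb E[F\mid\xi]\Big]\ \ge\ \mathbb E\operatorname{tr}[W\log F]-\frac1p\operatorname{Ent}(W)\tag{1.1}$$
for all bounded PSD matrix functions $F=F(x)$ and $W=W(x)$, of any common size, with $F\succeq cI$ for some $c>0$.

**Theorem 1 (Matrix Reverse Hypercontractivity).**

(a) *Let $\xi$ be an $L$-Lipschitz image of a standard Gaussian vector, $L>0$. Let $x=\xi+N$, with $N$ an independent standard Gaussian vector. Then $(\xi,x)$ satisfies $\mathrm{RH}(1/(1+L^2))$.*

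(b) *Let $\xi$ have finitely many independent coordinates, on arbitrary spaces. Obtain $x$ by resampling each coordinate independently with probability $p\in(0,1)$. Then $(\xi,x)$ satisfies $\mathrm{RH}(p)$.*

For scalars, optimizing (1.1) over $W$ gives $\exp\mathbb E\log\mathbb E[F\mid\xi]\ge(\mathbb EF^p)^{1/p}$, which is the classical reverse hypercontractive inequality [Bor82, MOS13]. Its direct translation to normalized Schatten norms is false, already for constant matrices $F$. Theorem 1 is proved in Appendix B.

### 1.2 Overview of proof techniques and notation

Suppose $x$ and $y$ are independent given $\xi$. Then the training mean square of $\langle f,g\rangle$ is $\mathbb E\operatorname{tr}(F_\xi G_\xi)$, where $F_\xi$ and $G_\xi$ are the conditional second moments of $f$ and $g$. The danger is that these matrices have nearly orthogonal ranges that rotate with $\xi$.

We first balance $f$ and $g$, as in [SGZ23], so that they share a covariance $\Sigma$. The Golden–Thompson inequality then reduces the problem to lower bounds on $\operatorname{tr}\Sigma\log F_\xi$ and $\operatorname{tr}\Sigma\log G_\xi$. Theorem 1 supplies these at a cost proportional to the *entropy* of $\Sigma$. Polynomial decay controls this entropy for every $\gamma>0$.

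**Notation.** An *embedding pair* $(f,g)$ consists of two measurable maps, on $\mathscr X$ and $\mathscr Y$, into the unit ball of one separable real Hilbert space. Covariances are uncentered, and eigenvalues $\lambda_i$ are in decreasing order. The symbol $\lesssim$ hides factors that depend only on the constants $C,\gamma$ of Assumption 2.4.

## 2 Problem Formulation

We observe $n$ independent triples $(x,y,z)\sim\mathcal D_{\rm train}$ with $|z|\le1$. Let $\mu$ and $\nu$ be the training marginals of $x$ and $y$.

**Assumption 2.1 (Bilinear Labels).** For some embedding pair $(f^\star,g^\star)$, both the training and test distributions satisfy $\mathbb E[z\mid x,y]=\langle f^\star(x),g^\star(y)\rangle$.

The excess risk is $\mathcal R(f,g;\mathcal D)=\mathbb E_{\mathcal D}(\langle f,g\rangle-\langle f^\star,g^\star\rangle)^2$.

**Assumption 2.2 (Marginal Coverage).** The marginals of $x$ and $y$ under $\mathcal D_{\rm test}$ are at most $\kappa\mu$ and $\kappa\nu$.

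**Assumption 2.3 (Noisy Confounding).** Under $\mathcal D_{\rm train}$, the features are independent given some random variable $\xi$, and both $(\xi,x)$ and $(\xi,y)$ satisfy $\mathrm{RH}(p)$ for some $p\in(0,1)$.

The learner does not observe $\xi$ and does not know $p$. For an embedding pair, set $\Sigma_f=\mathbb E_\mu ff^\top$, $\Sigma_g=\mathbb E_\nu gg^\top$, and
$$\mathsf{tail}_j(f,g)=\sum_{i>j}\lambda_i\Big(\frac{\Sigma_f+\Sigma_g}2\Big)=\min_{\operatorname{rank}\Pi\le j}\frac{\mathbb E_\mu\|\Pi^\perp f\|^2+\mathbb E_\nu\|\Pi^\perp g\|^2}2,\tag{2.1}$$
where $\Pi$ ranges over orthogonal projections.

**Assumption 2.4 (Spectral Decay).** For some $C\ge1$ and $\gamma>0$, $\mathsf{tail}_j(f^\star,g^\star)\le Cj^{-\gamma}$ for all $j\ge1$.

This holds in the polynomial regime $\lambda_i\le C\gamma\, i^{-(1+\gamma)}$ studied in [SGZ23].

### 2.1 Specialization to concrete training distributions

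**Proposition 2.1.** *Assumption 2.3 holds in each case below, in every dimension. It continues to hold after arbitrary measurable maps are applied to $x$ and to $y$.*

(a) *Smoothed features: $x=\xi_1+sN_1$ and $y=\xi_2+sN_2$, with independent standard Gaussian noises. Each $\xi_i$ is distributed as an $L$-Lipschitz image of a standard Gaussian, and their joint law is arbitrary. Here $p=s^2/(s^2+L^2)$.*

(b) *Gaussian features: $(x,y)$ is jointly Gaussian, with canonical correlations at most $\rho\in(0,1)$. Here $p=1-\rho$.*

(c) *Attributes: the pairs $(x_i,y_i)$ are independent. Each has law $P_i\ge\alpha\,\mu_i\otimes\nu_i$, where $\mu_i,\nu_i$ are its marginals and $\alpha\in(0,1)$. Here $p=1-\sqrt{1-\alpha}$.*

(d) *Ising models: $s=(x,y)\in\{\pm1\}^d$ has law proportional to $\exp(\frac12s^\top Js+b^\top s)$, where $0\prec J\preceq\beta I$ and $\beta<1$. Here $p=(1-\beta)/(2\pi)$.*

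In (c), the density ratio to the product of the marginals can be $\alpha^{-d}$, while $p\ge\alpha/2$. In (d), adding a multiple of $I$ to $J$ does not change the law, so only the width of its spectrum matters. The proof is in Appendix C.

## 3 Algorithms and Main Results

### 3.1 A meta-theorem for extrapolation from confounded data

View $h=\langle f,g\rangle$ as an integral operator from $L^2(\nu)$ to $L^2(\mu)$, with singular values $\sigma_i$. Its nuclear norm and its effective rank [RV07] are
$$\|h\|_*=\sum_i\sigma_i,\qquad \operatorname{erank}(h)=\exp\Big(-\sum_i\eta\big(\sigma_i/\|h\|_*\big)\Big),$$
with $\operatorname{erank}(0)=1$.

**Theorem 2 (Entropy Bound).** *Under Assumptions 2.2 and 2.3, every finite-dimensional embedding pair satisfies*
$$\frac1\kappa\,\mathbb E_{\mathcal D_{\rm test}}|h|\ \le\ \|h\|_*\ \le\ \operatorname{erank}(h)^{1-p/2}\,\big(\mathbb E_{\mathcal D_{\rm train}}h^2\big)^{p/2}.$$

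**Theorem 3 (Main Risk Bound).** *Let Assumptions 2.1–2.4 hold, and put $\theta=p\gamma/(2\gamma+2-p)$.*

(a) *If an embedding pair satisfies $\mathsf{tail}_j(\hat f,\hat g)\le Cj^{-\gamma}$ for all $j\geq 1$, then*
$$\mathcal R(\hat f,\hat g;\mathcal D_{\rm test})\lesssim\kappa\,\mathcal R(\hat f,\hat g;\mathcal D_{\rm train})^\theta.$$

(b) *If it is $\mathbb R^D$-valued and only satisfies $\mathsf{tail}_j(\hat f,\hat g)\le Cj^{-\gamma}+\tau$, the bound holds with an added term $\kappa\tau\log(2D)$.*

(c) *If $x$ and $y$ are independent under $\mathcal D_{\rm test}$, the right-hand sides in (a) and (b) may be squared.*

**Remark 3.1.** Taking $h=1_S(x)1_T(y)$ in Theorem 2 gives
$$\mathcal D_{\rm train}(S\times T)\ge(\mu(S)\nu(T))^{1/p}.\tag{3.1}$$
So Assumption 2.3 excludes the entirely empty block of [SGZ23], and the two theories are complementary. An empty block requires a further restriction on the truth, such as their change-of-covariance assumption. We make no assumption of that kind.

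### 3.2 Empirical risk minimization

Let $\mathscr F$ be a finite class of embedding pairs. Fix $\delta\in(0,1)$ and put $\epsilon_n=\log(6|\mathscr F|/\delta)/n$. If some members of $\mathscr F$ lack spectral decay, we screen them out using the training sample itself.

> **Algorithm 1 (Screened ERM).**
> 1. For each $(f,g)\in\mathscr F$, compute $\widehat{\mathsf{tail}}_j(f,g)$ from (2.1), using the empirical marginals.
> 2. Keep the pairs with $\widehat{\mathsf{tail}}_j(f,g)\le Cj^{-\gamma}+4\sqrt{j\epsilon_n}$ for all $j\geq 1$.
> 3. Return a remaining pair that minimizes $\sum_i(\langle f(x_i),g(y_i)\rangle-z_i)^2$.

**Theorem 4.** *Let Assumptions 2.1, 2.3 and 2.4 hold. Suppose some $(f^\circ,g^\circ)\in\mathscr F$ obeys the decay bound of Assumption 2.4 and has training risk at most $\epsilon_{\rm apx}$. With probability at least $1-\delta$, the following hold simultaneously for all test distributions satisfying Assumption 2.2.*

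(a) *If all members of $\mathscr F$ obey the decay bound, ordinary ERM has test risk $\lesssim\kappa(\epsilon_n+\epsilon_{\rm apx})^\theta$.*

(b) *If the members of $\mathscr F$ are $\mathbb R^D$-valued, Algorithm 1 has test risk*
$$\lesssim\kappa(\epsilon_n+\epsilon_{\rm apx})^\theta+\kappa\,\epsilon_n^{\gamma/(2\gamma+1)}\log(2D).$$

Since $\theta<\gamma/(2\gamma+1)$, the last term has lower order when $D$ is polynomial in $1/\epsilon_n$.

### 3.3 A matching lower bound

**Theorem 5.** *Fix $\rho\in(0,1)$ and $\gamma>0$, and let $\theta=(1-\rho)\gamma/(2\gamma+1+\rho)$. For all integers $n\ge M\ge1$, there exist*

- *Gaussian training features with all canonical correlations equal to $\rho$,*
- *a test distribution with the same marginals, and*
- *a class $\mathscr F$ of $2^M$ embedding pairs, each obeying Assumption 2.4 with $C=1$,*

*such that every estimator, even with noiseless labels, has expected test risk at least*
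$$c_{\rho,\gamma}\,\frac{(M/n)^\theta}{\sqrt{\log(2n/M)}}$$
*for some truth in $\mathscr F$. Here $c_{\rho,\gamma}>0$ depends only on $\rho$ and $\gamma$.*

This is the exponent of Theorem 4 with $p=1-\rho$. Both theorems are proved in Appendix D.

### 3.4 More than two features

**Theorem 6.** *Let $x_1,\dots,x_k$ be independent given $\xi$ under $\mathcal D_{\rm train}$, with each $(\xi,x_j)$ satisfying $\mathrm{RH}(p)$. Let each test marginal be at most $\kappa$ times the training marginal. Suppose $h=\langle T,f_1(x_1)\otimes\cdots\otimes f_k(x_k)\rangle$, where $\|T\|_F\le1$ and each $f_j$ maps into the unit ball of $\mathbb R^r$. Then*
$$\mathbb E_{\mathcal D_{\rm test}}h^2\le\mathbb E_{\mathcal D_{\rm test}}|h|^{2/k}\le\kappa\, r\,\big(\mathbb E_{\mathcal D_{\rm train}}h^2\big)^{p/k}.$$

The proof is in Appendix E.

### 3.5 Illustrative examples

**Example 1: Necessity of $\gamma>0$.** Let $(x_i,y_i)$, $i\le d$, be independent pairs of uniform signs with correlation $\rho\in(0,1)$. Proposition 2.1(c) applies with $\alpha=1-\rho$. Take
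$$f^\star=\tfrac1{\sqrt2}\big(\sqrt\rho,\ x/\sqrt d\big),\qquad g^\star=\tfrac1{\sqrt2}\big(\sqrt\rho,\ -y/\sqrt d\big).$$
Their common covariance has trace at most $1$ and eigenvalues $\lambda_i\le1/i$. The truth is $\frac12(\rho-\langle x,y\rangle/d)$. The zero predictor has training risk at most $1/(4d)$, but risk at least $\rho^2/4$ under $\mu\otimes\nu$.

**Example 2: The scalar bound (3.1) is not enough.** Let $\mu$ be uniform on the unit sphere of $\mathbb R^d$, and let $P_\perp$ be uniform on orthogonal pairs. By [KR11, Theorem 5.2], there is a universal $c>0$ such that, for large $d$,
$$P_\perp(S\times T)\ge\tfrac12\mu(S)\mu(T)\quad\text{whenever }\mu(S),\mu(T)\ge\epsilon:=e^{-c\sqrt d}.$$
Hence $\mathcal D_{\rm train}=(1-\epsilon)P_\perp+\epsilon\,\mu\otimes\mu$ gives every rectangle mass at least $\frac14(\mu(S)\mu(T))^2$. This is (3.1) with $p=1/2$, up to a constant.

Now take $f^\star=d^{-\gamma/2}x$ and $g^\star=d^{-\gamma/2}y$, which obey Assumption 2.4. The zero predictor has training risk at most $\epsilon$. On test pairs $y=x$, its risk is $d^{-2\gamma}\asymp\log(1/\epsilon)^{-4\gamma}$. So no polynomial rate follows from rectangle bounds alone.

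## 4 Proof of the Meta-Theorem

We repeatedly use Jensen's inequality in the following form, for a matrix $B\succ0$ and a vector $v\ne0$:
$$v^\top(\log B)v\le\|v\|^2\log\frac{v^\top Bv}{\|v\|^2}.\tag{4.1}$$
In particular, $v^\top Bv\le1$ implies $\eta(\|v\|^2)\le-v^\top(\log B)v$.

### 4.1 Balancing

Balancing can destroy the pointwise bounds on the embeddings. Part (c) below shows that an entropic version of those bounds survives.

**Lemma 4.1.** *Let $(f,g)$ be a finite-dimensional embedding pair with $\|h\|_*>0$. There are bounded finite-dimensional maps $\tilde f,\tilde g$ such that:*

(a) *$\langle\tilde f(x),\tilde g(y)\rangle=h(x,y)$ for $x$ outside a $\mu$-null set and $y$ outside a $\nu$-null set;*

(b) *both have the same covariance $\Sigma\succ0$, whose eigenvalues are the nonzero singular values of $h$;*

(c) *$\mathbb E_\mu\eta(\|\tilde f\|^2)+\mathbb E_\nu\eta(\|\tilde g\|^2)\le0$.*

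*Proof.* If $\Sigma_f$ or $\Sigma_g$ is singular, project both maps onto its range. This preserves the norm bounds, preserves $h$ in the sense of (a), and lowers the dimension. So we may assume both covariances are invertible. Define $A\succ0$ by
$$A^2=\Sigma_f^{-1/2}\big(\Sigma_f^{1/2}\Sigma_g\Sigma_f^{1/2}\big)^{1/2}\Sigma_f^{-1/2},$$
and set $\tilde f=Af$ and $\tilde g=A^{-1}g$. Since $A^2\Sigma_fA^2=\Sigma_g$, these have a common covariance $\Sigma$. In an eigenbasis of $\Sigma$, the sum $\sum_i\tilde f_i\tilde g_i$ is a singular value decomposition of $h$. This proves (a) and (b).

Apply (4.1) to $(v,B)=(\tilde f,A^{-2})$ and to $(\tilde g,A^2)$, and take expectations:
$$\mathbb E\eta(\|\tilde f\|^2)\le2\operatorname{tr}\Sigma\log A,\qquad \mathbb E\eta(\|\tilde g\|^2)\le-2\operatorname{tr}\Sigma\log A.$$
Adding these proves (c). ∎

### 4.2 Proof of Theorem 2

If $\|h\|_*=0$, the projections above show that $h$ vanishes on a product of sets of full measure, and there is nothing to prove. Otherwise let $\omega=\|h\|_*=\operatorname{tr}\Sigma$. Cauchy–Schwarz and Assumption 2.2 give
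$$\mathbb E_{\mathcal D_{\rm test}}|h|\le\kappa\big(\mathbb E_\mu\|\tilde f\|^2\,\mathbb E_\nu\|\tilde g\|^2\big)^{1/2}=\kappa\omega.$$

For the second inequality, fix $c>0$. Set $F_\xi=\mathbb E[\tilde f\tilde f^\top\mid\xi]+cI$ and $G_\xi=\mathbb E[\tilde g\tilde g^\top\mid\xi]+cI$. Apply (1.1) with $W=\tilde f\tilde f^\top$ and $F=W+cI$. Since $\operatorname{tr}W\log F\ge\operatorname{tr}\eta(W)=\eta(\|\tilde f\|^2)$, we get
$$\mathbb E\operatorname{tr}\Sigma\log F_\xi\ \ge\ \frac1p\operatorname{tr}\eta(\Sigma)-\frac{1-p}p\,\mathbb E\eta(\|\tilde f\|^2).\tag{4.2}$$
The same holds for $G_\xi$ and $\tilde g$.

Let $S=\log\operatorname{erank}(h)$, so that $\operatorname{tr}\eta(\Sigma)=\omega(\log\omega-S)$. The Golden–Thompson inequality and the Gibbs variational principle [Car10], tested at the density matrix $\Sigma/\omega$, give
$$\log\operatorname{tr}(F_\xi G_\xi)\ge\log\operatorname{tr}e^{\log F_\xi+\log G_\xi}\ge\frac1\omega\operatorname{tr}\Sigma(\log F_\xi+\log G_\xi)+S.$$
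Take expectations, and use concavity of the logarithm, (4.2) and Lemma 4.1(c):
$$\log\mathbb E\operatorname{tr}(F_\xi G_\xi)\ge\frac2p(\log\omega-S)+S.$$
By conditional independence, $\mathbb E\operatorname{tr}(F_\xi G_\xi)\to\mathbb E_{\mathcal D_{\rm train}}h^2$ as $c\to0$. Rearranging proves the theorem. ∎

### 4.3 From spectral decay to entropy, and the proof of Theorem 3

We treat (a) and (b) together, taking $\tau=0$ and $D=1$ in the formulas for case (a). Set $f=(\hat f,f^\star)/\sqrt2$ and $g=(\hat g,-g^\star)/\sqrt2$. This is an embedding pair, and $h=\langle f,g\rangle$ is half the prediction error. Block-diagonal projections in (2.1) give
$$\mathsf{tail}_{2j}(f,g)\le Cj^{-\gamma}+\tau1\{j<D\}.\tag{4.3}$$

Project $f$ and $g$ onto the top $\ell$ eigenvectors of $\Sigma_f+\Sigma_g$. This preserves (4.3). It changes $h$ by at most $\kappa\,\mathsf{tail}_\ell(f,g)$ in $L^1$ of either distribution, and this tends to zero as $\ell\to\infty$. All the functions are bounded, so it suffices to treat finite-dimensional $(f,g)$.

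For a projection $\Pi$ of rank $j$, write $h=\langle\Pi f,\Pi g\rangle+\langle\Pi^\perp f,\Pi^\perp g\rangle$. The first term has rank at most $j$. The second is a product of two Hilbert–Schmidt operators, so its nuclear norm is at most $(\mathbb E\|\Pi^\perp f\|^2\,\mathbb E\|\Pi^\perp g\|^2)^{1/2}$. Therefore
$$\sum_{i>j}\sigma_i\le\mathsf{tail}_j(f,g).$$

Let $\omega=\|h\|_*\le1$, and suppose $\omega>\tau\log_2(2D)$. Draw an index $I$ with probabilities $\sigma_i/\omega$. Put $m=\lceil(C/\omega)^{1/\gamma}\rceil$, and let $K$ be the least integer $k\ge0$ with $I\le2^{k+1}m$. By (4.3),
$$\mathbb EK=\sum_{k\ge0}\mathbb P(I>2^{k+1}m)\le\frac1{1-2^{-\gamma}}+\frac\tau\omega\log_2(2D)\lesssim1.$$

Let $\mathsf H$ denote Shannon entropy. Comparison with the geometric law $2^{-k-1}$ gives $\mathsf H(K)\le(1+\mathbb EK)\log2$. Hence
$$\log\operatorname{erank}(h)=\mathsf H(I)\le\mathsf H(K)+\mathbb E\log(2^{K+1}m)\le\log m+2(1+\mathbb EK)\log2.$$
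Thus $\operatorname{erank}(h)\lesssim\omega^{-1/\gamma}$. Theorem 2 now gives $\omega^{1+(2-p)/(2\gamma)}\lesssim(\mathbb E_{\mathcal D_{\rm train}}h^2)^{p/2}$. Including the case of small $\omega$, we have
$$\omega\lesssim\big(\mathbb E_{\mathcal D_{\rm train}}h^2\big)^\theta+\tau\log(2D).$$

Since $|h|\le1$, the test risk is $4\mathbb E_{\mathcal D_{\rm test}}h^2\le4\kappa\omega$. For a product test distribution, it is at most $4\kappa^2\sum_i\sigma_i^2\le4\kappa^2\omega^2$. ∎

## 5 Conclusion

Bilinear models trained on noisily confounded features extrapolate to every recombination of those features. The rate is polynomial and dimension-free, and its exponent is optimal.

Two questions remain open here. We do not know whether the exponent $2\theta$ for product test distributions is optimal. We also do not know whether a scalar log-Sobolev inequality for the confounder would suffice in Theorem 1(a). As in [SGZ23], the guarantees are statistical and do not address the cost of computing ERM.

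# Supplementary Material

## A Detailed Related Work

**Learning under distribution shift.** The bilinear model, the decay regime and the use of balancing come from [SGZ23]. That paper, like [N+23, J+26], reduces extrapolation to completing a block matrix. Dong and Ma [DM23] obtain a bounded ratio of test to training risk for additive models with correlated Gaussian inputs. Theorem 5 shows that bilinear models must lose a power. Transfer without bounded density ratios is also known for low-degree polynomials [KZZ24], whereas our embeddings need only be measurable and bounded.

**Matrix completion.** Spectral-gap bounds for fixed sampling patterns [HSS14] have an additive error proportional to the second singular value of the normalized pattern. In our setting that value is the maximal correlation, so this error does not vanish with the training risk. Chatterjee [Cha20] gives a qualitative characterization of recoverable patterns through graph limits.

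**Reverse hypercontractivity.** The scalar inequality is due to Borell [Bor82], and rectangle bounds such as (3.1) appear in [M+06]. Mossel, Oleszkiewicz and Sen [MOS13] derive it from a modified log-Sobolev inequality by the differentiation method of Gross [Gro75]. Appendix B follows their plan with a different functional.

Forward matrix inequalities appear in [BRW08, BK16]. The quantum reverse inequalities of [CKMT15, BDR20, Wu26] concern semigroups with a unique invariant state, while ours fix every constant matrix. The matrix entropy inequalities used below are known [CT14, GJL20, LJL20], and we include their short proofs. To our knowledge, (1.1) is new.

## B Proof of Matrix Reverse Hypercontractivity

All matrices here are real symmetric. For $A,B\succ0$, write
$$\mathrm{KL}(A\|B)=\operatorname{tr}A(\log A-\log B),\qquad Q_A(Y)=\operatorname{tr}\big(Y\,\mathsf d\log(A)[Y]\big),$$
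where $\mathsf d$ is the Fréchet derivative. The quadratic form $Q_A$ is nonnegative. We use four published facts.

- **(F1)** For fixed $H$, the map $A\mapsto\operatorname{tr}\exp(H+\log A)$ is concave on $A\succ0$ [Lie73].
- **(F2)** Both $\mathrm{KL}(A\|B)$ and $Q_A(Y)$ are jointly convex, and $\log$ is operator concave [Lie73, Car10].
- **(F3)** For $W\succeq0$, $\operatorname{tr}WH\le\operatorname{tr}(\eta(W)-W)+\operatorname{tr}e^H$, with equality at $W=e^H$. This is Klein's inequality [Car10].
- **(F4)** For all symmetric $A,B$, there is a compactly supported positive measure $m$ with $\operatorname{tr}e^{A+sB}=\int e^{su}\,dm(u)$ for all real $s$. This is Stahl's theorem [Sta13], after shifting $B$ by a multiple of $I$.

Fix $F,W$ as in Definition 1.1, and let $\Sigma=\mathbb EW$. By replacing $W$ with $W+cI$ and letting $c\to0$, we may assume $\Sigma\succ0$.

### B.1 A monotone functional

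For a bounded random matrix $U$ and $q>0$, define
$$\Psi(q,U)=\frac1q\min_H\Big\{\mathbb E\operatorname{tr}e^{H+qU}-\operatorname{tr}\Sigma H+\operatorname{tr}(\eta(\Sigma)-\Sigma)\Big\},\tag{B.1}$$
where $H$ is deterministic. The objective is strictly convex. It is coercive because $\Sigma\succ0$ and $\operatorname{tr}e^{H+qU}\ge e^{-q\|U\|}\operatorname{tr}e^H$. So it has a unique minimizer, at which $V=e^{H+qU}$ has mean $\Sigma$.

Applying (F3) to $H+qU$ gives
$$\Psi(q,U)=\mathbb E\operatorname{tr}VU-\frac1q\operatorname{Ent}(V)\ \ge\ \mathbb E\operatorname{tr}WU-\frac1q\operatorname{Ent}(W).\tag{B.2}$$
It therefore suffices to prove
$$\mathbb E\operatorname{tr}\Sigma\log\mathbb E[F\mid\xi]\ge\Psi(p,\log F).\tag{B.3}$$

**Lemma B.1.** *Let $(F_t)_{0\le t\le t_1}$ be random matrices, continuous in law, with spectra in a fixed compact subset of $(0,\infty)$. Suppose $J(t,q,H)=\mathbb E\operatorname{tr}e^{H+q\log F_t}$ is continuously differentiable for $0<t<t_1$. Suppose that, for all $H$ and $q\in(0,1)$,*
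$$\partial_tJ\ge\lambda(t)\,\frac{1-q}q\operatorname{Ent}\big(e^{H+q\log F_t}\big),\tag{B.4}$$
*where $\lambda>0$ is continuous and $\int_0^{t_1}\lambda=-\log(1-p)$. Then $\mathbb E\operatorname{tr}\Sigma\log F_{t_1}\ge\Psi(p,\log F_0)$.*

*Proof.* Let $q(t)=1-(1-p)\exp\int_0^t\lambda$. This decreases from $p$ to $0$, and $q'=-\lambda(1-q)$.

The minimizers in (B.1) are unique and stay bounded, so the envelope theorem applies. With (B.2), it gives $\partial_q\Psi=(\mathbb E\operatorname{tr}VU-\Psi)/q=\operatorname{Ent}(V)/q^2$. Thus
$$\frac d{dt}\Psi(q(t),\log F_t)=\frac{q'}{q^2}\operatorname{Ent}(V)+\frac1q\partial_tJ\ \ge\ \frac{q'+\lambda(1-q)}{q^2}\operatorname{Ent}(V)=0.$$
Choosing $H=\log\Sigma$ in (B.1), we conclude that
$$\Psi(p,\log F_0)\le\frac{\mathbb E\operatorname{tr}e^{\log\Sigma+q(t)\log F_t}-\operatorname{tr}\Sigma}{q(t)}.$$
As $t\uparrow t_1$, the right-hand side tends to $\mathbb E\operatorname{tr}\Sigma\log F_{t_1}$. ∎

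It remains to interpolate from $F$ to $\mathbb E[F\mid\xi]$ in a way that satisfies (B.4).

### B.2 Gaussian noise

**Lemma B.2.** *Let $w$ be an $\ell$-Lipschitz image of a standard Gaussian. Let $V$ be a smooth Lipschitz matrix function with spectrum in a compact subset of $(0,\infty)$. Then*
$$\operatorname{Ent}(V(w))\le\frac{\ell^2}2\,\mathcal I(V),\qquad \mathcal I(V):=\sum_i\mathbb E\,Q_{V(w)}(\partial_iV(w)).$$

*Proof.* First let $w$ be standard Gaussian, and let $P_s$ be the Ornstein–Uhlenbeck semigroup. Integration by parts gives $\operatorname{Ent}(V)=\int_0^\infty\mathcal I(P_sV)\,ds$. Since $\partial_iP_sV=e^{-s}P_s\partial_iV$, (F2) gives $\mathcal I(P_sV)\le e^{-2s}\mathcal I(V)$. This proves the Gaussian case, and requires only that $V$ be Lipschitz.

Apply this case to $V$ composed with the Lipschitz map. If $M$ is the Jacobian of that map, positivity of $Q_V$ gives
$$\sum_kQ_V\Big(\sum_iM_{ik}\partial_iV\Big)\le\|M\|_{\rm op}^2\sum_iQ_V(\partial_iV).\qquad∎$$

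*Proof of Theorem 1(a).* Both sides of (1.1) are continuous under $L^1$ approximation of $F$ within fixed spectral bounds. So assume $F$ is smooth with bounded derivatives. For $t\in[0,1]$, set
$$\phi_t(w)=\mathbb EF(w+\sqrt tN),\qquad x_t=\xi+\sqrt{1-t}\,N,\qquad F_t=\phi_t(x_t).$$
Then $F_0=F(x)$ and $F_1=\mathbb E[F\mid\xi]$.

Fix $q,H$ and let $u(A)=\operatorname{tr}e^{H+q\log A}$. We have $\partial_t\phi_t=\frac12\Delta\phi_t$, while $\partial_t\mathbb E\psi(x_t)=-\frac12\mathbb E\Delta\psi(x_t)$ for a fixed smooth $\psi$. The first-order terms in the chain rule cancel, leaving
$$\partial_tJ=-\frac12\sum_i\mathbb E\,\mathsf d^2u(\phi_t)[\partial_i\phi_t,\partial_i\phi_t](x_t).\tag{B.5}$$

We now bound this Hessian. Fix $A\succ0$ and a direction $Y$. Let $K$ and $R$ be the first and second derivatives of $\log(A+sY)$ at $s=0$. Put $V=e^{H+q\log A}$ and $\Gamma=\int_0^1\operatorname{tr}(V^sKV^{1-s}K)\,ds$. Duhamel's formula gives
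$$\mathsf d^2u(A)[Y,Y]=q\operatorname{tr}VR+q^2\Gamma.$$

Apply (F1) to the *different* function $B\mapsto\operatorname{tr}\exp(\log V-\log A+\log B)$, with $V$ and $A$ held fixed. Its second derivative at $B=A$ in direction $Y$ is $\operatorname{tr}VR+\Gamma$, which is therefore at most $0$. Hence
$$\mathsf d^2u(A)[Y,Y]\le-q(1-q)\Gamma=-\frac{1-q}q\,Q_V(\dot V).$$
Here $\dot V$ is the derivative of $V$ in direction $Y$. The equality holds because the derivative of $\log V$ is $qK$, so $Q_V(\dot V)=q^2\Gamma$.

Substituting in (B.5) gives $\partial_tJ\ge\frac{1-q}{2q}\mathcal I(e^{H+q\log\phi_t})$, with $\mathcal I$ computed under the law of $x_t$. That law is a $\sqrt{L^2+1-t}$-Lipschitz image of a standard Gaussian. So Lemma B.2 gives (B.4) with $\lambda(t)=1/(L^2+1-t)$.

Finally, $\int_0^1\lambda=\log(1+L^{-2})$, which equals $-\log(1-p)$ for $p=1/(1+L^2)$. Lemma B.1 gives (B.3). ∎

### B.3 Resampling noise

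*Proof of Theorem 1(b).* Let $\mathbb E_i$ average over coordinate $i$, and set $F_t=(e^{t\sum_i(\mathbb E_i-\mathrm{Id})}F)(\xi)$. Then $F_0$ has the law of $F(x)$, and $F_{t_1}=\mathbb E[F(x)\mid\xi]$ at $t_1=-\log(1-p)$. We verify (B.4) with $\lambda=1$.

Write $V=e^{H+q\log F_t}$. A superscript $(i)$ means that $\xi_i$ has been replaced by an independent copy. Differentiating,
$$\partial_tJ=q\sum_i\mathbb E\operatorname{tr}\Big(V\,\mathsf d\log(F_t)\big[F_t^{(i)}-F_t\big]\Big).$$
By (F1), the map $B\mapsto\operatorname{tr}\exp(\log V-\log F_t+\log B)$ lies below its tangent at $B=F_t$. Evaluate it at $B=F_t^{(i)}$, and use $\log F_t^{(i)}-\log F_t=(\log V^{(i)}-\log V)/q$. This gives
$$\partial_tJ\ge q\sum_i\big(\varphi_i(1/q)-\varphi_i(0)\big),\qquad \varphi_i(s):=\mathbb E\operatorname{tr}e^{(1-s)\log V+s\log V^{(i)}}.$$

Exchangeability gives $\varphi_i(s)=\varphi_i(1-s)$. By (F4), $\varphi_i$ is therefore a positive mixture of functions $\cosh((s-\frac12)u)$. Each is a power series in $(s-\frac12)^2$ with nonnegative coefficients. So $\varphi_i$ is a convex function of $s(s-1)$, and its tangent at $s=1$ gives
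$$\varphi_i(1/q)-\varphi_i(0)=\varphi_i(1/q)-\varphi_i(1)\ge\frac{1-q}{q^2}\,\varphi_i'(1).$$

Given the other coordinates, $V$ and $V^{(i)}$ are independent with the same law. Operator concavity of $\log$ then gives
$$\varphi_i'(1)=\mathbb E\,\mathrm{KL}(V^{(i)}\|V)\ge\mathbb E\,\mathrm{KL}(V\|\mathbb E_iV).$$
Finally, put $V_i=\mathbb E[V\mid\xi_1,\dots,\xi_i]$. By joint convexity and telescoping,
$$\sum_i\mathbb E\,\mathrm{KL}(V\|\mathbb E_iV)\ge\sum_i\mathbb E\,\mathrm{KL}(V_i\|V_{i-1})=\operatorname{Ent}(V).$$
The last four displays prove (B.4), and Lemma B.1 gives (B.3). ∎

## C Proof of Proposition 2.1

Applying a map to a feature only restricts the functions allowed in (1.1). Also, $\mathrm{RH}(p)$ implies $\mathrm{RH}(p')$ for $p'<p$, since $\operatorname{Ent}\ge0$.

**(a)** Take $\xi=(\xi_1,\xi_2)$. Rescale by $1/s$ and apply Theorem 1(a) to each feature.

**(b)** In canonical coordinates, $x_i=\sqrt{\rho_i}\,\zeta_i+\sqrt{1-\rho_i}\,N_i$ and $y_i=\sqrt{\rho_i}\,\zeta_i+\sqrt{1-\rho_i}\,N_i'$. The variables $\zeta_i,N_i,N_i'$ are independent standard Gaussians, and $0\le\rho_i\le\rho$. Divide coordinate $i$ by $\sqrt{1-\rho_i}$, and apply (a) with $s=1$ and $L^2=\rho/(1-\rho)$.

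**(c)** Write $P_i=\alpha\mu_i\otimes\nu_i+(1-\alpha)R_i$. Then $R_i$ is a coupling of $\mu_i$ and $\nu_i$. Draw $(\xi_1,\xi_2)\sim\bigotimes_iR_i$, and resample each coordinate of $\xi_1$ and of $\xi_2$ independently with probability $p$. Since $(1-p)^2=1-\alpha$, the result has law $\bigotimes_iP_i$. Apply Theorem 1(b).

**(d)** We use the Hubbard–Stratonovich decomposition, as in [BB19]. Let $\zeta=Js+J^{1/2}N_0$, with $N_0$ an independent standard Gaussian. The joint density of $(s,\zeta)$ is proportional to $\exp((b+\zeta)^\top s-\frac12\zeta^\top J^{-1}\zeta)$. Given $\zeta$, the spins are therefore independent, and can be generated as
$$s_i=\operatorname{sign}\big(a(b_i+\zeta_i)+N_i\big),\qquad a(u)=\Phi^{-1}\Big(\frac1{1+e^{-2u}}\Big),$$
where $\Phi$ is the standard normal distribution function.

The function $\Phi'\circ\Phi^{-1}$ is concave, so it is at least $\sqrt{2/\pi}\min(v,1-v)$ at $v$. With $v=1/(1+e^{-2u})$, this gives $a'(u)=2v(1-v)/\Phi'(\Phi^{-1}(v))\le\sqrt{2\pi}$.

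The negative log-density of $\zeta$ is $\frac12\zeta^\top J^{-1}\zeta-\sum_i\log\cosh(b_i+\zeta_i)$, up to a constant. Its Hessian is at least $(\beta^{-1}-1)I$. Caffarelli's theorem [Caf00] states that a law with such a Hessian at least $\ell^{-2}I$ is an $\ell$-Lipschitz image of a standard Gaussian. So (a) applies with unit noise and $L^2=2\pi\beta/(1-\beta)$. Finally, $1/(1+L^2)\ge(1-\beta)/(2\pi)$. ∎

## D Analysis of the Algorithms and the Lower Bound

### D.1 Proof of Theorem 4

We may assume $\epsilon_n\le1$, since every risk is at most $4$. For a pair with training risk $R$, the excess squared loss on one sample has mean $R$, absolute value at most $4$, and second moment at most $16R$. By Bernstein's inequality, with probability at least $1-\delta/3$, every empirical excess loss is within $R/2+O(\epsilon_n)$ of its mean $R$.

On this event, ERM over any subset of $\mathscr F$ containing $(f^\circ,g^\circ)$ has training risk $\lesssim\epsilon_{\rm apx}+\epsilon_n$. Theorem 3(a) gives part (a).

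For (b), the matrix $\frac12(ff^\top+gg^\top)$ has Frobenius norm at most $1$ and trace in $[0,1]$. Apply McDiarmid's and Hoeffding's inequalities. With probability at least $1-\delta/2$, for all pairs, its empirical mean has Frobenius error at most $(1+\sqrt2)\sqrt{\epsilon_n}$ and trace error at most $\sqrt{\epsilon_n/2}$. The sum of the top $j$ eigenvalues is $\sqrt j$-Lipschitz in Frobenius norm. Hence
$$|\widehat{\mathsf{tail}}_j-\mathsf{tail}_j|\le4\sqrt{j\epsilon_n}\quad\text{for all }j\ge1.$$

So $(f^\circ,g^\circ)$ is kept, and every kept pair has $\mathsf{tail}_j\le Cj^{-\gamma}+8\sqrt{j\epsilon_n}$. Use this for $j\le\lceil\epsilon_n^{-1/(2\gamma+1)}\rceil$, and monotonicity of the tails for larger $j$. We obtain
$$\mathsf{tail}_j\le Cj^{-\gamma}+(C+12)\,\epsilon_n^{\gamma/(2\gamma+1)}\quad\text{for all }j\ge1.$$
Theorem 3(b) completes the proof. ∎

### D.2 Proof of Theorem 5

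Let $p=1-\rho$, and fix an integer $r\geq 1$ to be chosen later. The training features are standard Gaussians in $\mathbb R^{r+1}$, with independent coordinate pairs of correlation $\rho$. At test time, $y=-x$.

**The class.** Set $m=\frac12r^{-1-\gamma}$, and choose $t\ge0$ with $1-\Phi(t)=m$. For $i\le r$, define the disjoint sets
$$S_i=\{x:\ x_i>t,\ \text{and }x_j\le t\text{ for all }j\le r,\ j\ne i\}.$$
Since $rm\le\frac12$, we have $m/2\le\mu(S_i)\le m$. Let $b(x)\in\{1,\dots,M\}$ be a uniformly distributed function of $x_{r+1}$. For $v\in\{\pm1\}^M$, put
$$f_v(x)=v_{b(x)}\big(1_{S_i}(x)\big)_{i\le r},\qquad g(y)=\big(1_{S_i}(-y)\big)_{i\le r}.$$
Their tails vanish for $j\ge r$, and are at most $rm\le j^{-\gamma}$ for $j<r$. The label equals $v_{b(x)}$ on $E=\bigcup_iS_i\times(-S_i)$ and equals $0$ elsewhere.

**The mass of $E$.** At test time, $\mathcal D_{\rm test}(E)\ge rm/2=r^{-\gamma}/4$. In training, $x_i-y_i$ has variance $2p$, so
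$$\mathcal D_{\rm train}(E)\le r\,\mathbb P(x_1-y_1>2t)\le re^{-t^2/p}.$$
Standard Gaussian tail bounds give $e^{-t^2/2}\le\sqrt{2\pi}(1+t)m$ and $t^2\le2\log(1/m)$. Since $2(1+\gamma)/p-1=\gamma/\theta$, it follows that
$$\mathcal D_{\rm train}(E)\le c_0\,r^{-\gamma/\theta}\log(2r)^{1/p},$$
where $c_0$ depends only on $\rho,\gamma$.

Choose the least $r$ for which this bound is at most $M/(2n)$. By minimality, and since $\theta/p<1/2$,
$$r^{-\gamma}\ge c_1\,(M/n)^\theta\big/\sqrt{\log(2n/M)}$$
for some $c_1>0$ depending only on $\rho,\gamma$.

**The Bayes risk.** Draw $v$ uniformly. For each $b_0$, the set $E\cap\{b(x)=b_0\}$ has training mass at most $1/(2n)$. So it contains no sample with probability at least $1/2$. In that event, $v_{b_0}$ is a uniform sign given the data, and any predictor has conditional mean squared error at least $1$ on the set. Summing over $b_0$, the Bayes test risk is at least $\mathcal D_{\rm test}(E)/2\ge r^{-\gamma}/8$. ∎

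## E Proof of Theorem 6

The first inequality holds because $|h|\le1$. Let $T_{(j)}$ be the mode-$j$ flattening of $T$.

**Balancing.** If $f_j$ has singular covariance, project mode $j$ onto the range of that covariance. If $T_{(j)}$ lacks full row rank, project mode $j$ onto its column space. These steps lower the dimensions, increase no norms, and preserve $h$ outside null sets of the marginals. So either $h$ vanishes, or we may assume that neither degeneracy occurs.

Following Kempf and Ness [KN79], minimize
$$\|\tilde T\|_F^2+\sum_j\mathbb E\|\tilde f_j\|^2,\qquad \tilde f_j=A_jf_j,\quad \tilde T=\Big(\bigotimes_jA_j^{-\top}\Big)T,$$
over invertible $A_j$. On a sublevel set the $A_j$ are bounded, since the covariances are invertible. Their inverses are also bounded, since $T_{(j)}$ has full row rank and $\|A_j^{-\top}T_{(j)}\|_F\le\|\tilde T\|_F\prod_{i\ne j}\|A_i\|_{\rm op}$. So a minimizer exists, and by polar decomposition we may take $A_j\succ0$.

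Stationarity gives
$$\Sigma_j:=\mathbb E\tilde f_j\tilde f_j^\top=\tilde T_{(j)}\tilde T_{(j)}^\top.$$
Each $\Sigma_j$ thus has trace $\omega:=\|\tilde T\|_F^2$. Moreover, $\langle\tilde T,\log(\bigotimes_jB_j)\tilde T\rangle=\sum_j\operatorname{tr}\Sigma_j\log B_j$ for all $B_j\succ0$. Apply (4.1) first to $(\tilde f_j,A_j^{-2})$, and then to $(\tilde T,\bigotimes_jA_j^2)$:
$$\sum_j\mathbb E\eta(\|\tilde f_j\|^2)\le\sum_j\operatorname{tr}\Sigma_j\log A_j^2\le-\omega\log\omega.\tag{E.1}$$

**The training bound.** Let $F_{j,\xi}=\mathbb E[\tilde f_j\tilde f_j^\top\mid\xi]+cI$. By (4.1),
$$\log\Big\langle\tilde T,\Big(\bigotimes_jF_{j,\xi}\Big)\tilde T\Big\rangle\ge\log\omega+\frac1\omega\sum_j\operatorname{tr}\Sigma_j\log F_{j,\xi}.$$
Take expectations. Use (4.2) for each $\tilde f_j$, together with (E.1) and $\operatorname{tr}\eta(\Sigma_j)\ge\omega\log(\omega/r)$. Letting $c\to0$, concavity of the logarithm and conditional independence give
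$$\log\mathbb E_{\mathcal D_{\rm train}}h^2\ \ge\ \log\omega+\frac kp\log\frac\omega r+\frac{1-p}p\log\omega\ =\ \frac1p\log\frac{\omega^{k+1}}{r^k}.$$

**The test bound.** Since $|h|\le\sqrt\omega\prod_j\|\tilde f_j\|$, Hölder's inequality gives
$$\mathbb E_{\mathcal D_{\rm test}}|h|^{2/k}\le\kappa\,\omega^{(k+1)/k}\le\kappa\,r\,\big(\mathbb E_{\mathcal D_{\rm train}}h^2\big)^{p/k}.\qquad∎$$
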